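# Hiding Requests while Broadcasting: The Optimal Rate for Random Side Information and a Large Library

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded broadcast can tell a curious client what the other clients have requested. We determine the bandwidth needed to prevent this in random index coding. There are $m$ messages and $n$ non-colluding clients. Each client requests a uniformly random message and holds every other message independently with a fixed probability $p$. For a large library, $m\ge 3^n$, we show that hiding the requests takes $(1+o(1))\,n/\log_{1/p}n$ transmissions in expectation. A binary scheme that gives each client access to a single transmission attains this rate with zero leakage about the requests. When the whole coding matrix is public, a second scheme attains it and leaks $o(1)$ bits about any one request. Both schemes need only $m\ge n^3$. The matching lower bounds cover nonlinear and randomized codes, all message lengths and unlimited keys, and they tolerate $o(\log n)$ bits of leakage. Finally, for fixed $n$ and $m\to\infty$, a scheme that hides the requests and leaks only $o(m)$ bits in total about the other clients needs $n-o(1)$ transmissions.

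## I. Introduction

Suppose that a server delivers items of a public library over a broadcast channel, to clients that already store part of the library. Index coding [1] saves bandwidth by mixing several requests into one transmission, but the mixing is informative [2]. A client that wants $b_1$, holds $b_2$, and is told to decode from $b_1+b_2$ can guess that somebody asked for $b_2$.

As a remedy, Karmoose, Song, Cardone and Fragouli [3], [4] introduced $k$-limited-access schemes, which show each client at most $k$ rows of the coding matrix. They bounded the cost of converting a given code into this form, and measured privacy by what a client learns about the matrix. That measure is a proxy: in the example above, one row already exposes a request. Quantifying the uncertainty about the requests themselves was left open in [3, Sec. III]. We address the underlying question: *how many transmissions are needed if the requests must stay hidden and the server may use any code?*

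A natural defense is to add decoys. In the example, the server can add to $b_1+b_2$ any messages that both recipients hold. If each client holds a random fraction $p$ of the library, then a transmission serving $g$ clients can use a fraction $p^g$ of the library as decoys. A set of that size contains about $np^g$ of the $n$ requests by chance. The true requests should therefore go unnoticed until $g$ reaches $\log_{1/p}n$. We prove that, for uniform requests and non-colluding clients, this estimate is correct, and that no code does better on a large library. Our contributions are:

1. *Feasibility:* for $m\ge n^3$, we give two binary schemes with $(1+o(1))\,n/\log_{1/p}n$ expected transmissions. The first has $k=1$ and hides all requests perfectly. The second publishes its coding matrix and leaks $o(1)$ bits about any one request.
2. *Cost:* for $m\ge 3^n$, we prove that both schemes are optimal among all codes with comparable privacy, including the leading constant.
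3. *Limits:* for fixed $n$ and $m\to\infty$, we prove that hiding the side information as well as the requests removes the entire coding gain.

Section II gives the model and Section III states the results. Section IV contains the constructions. Section V discusses earlier work and Section VI concludes. The lower bounds are proved in the Appendix.

## II. Setup and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and identify a singleton with its element. The binary entropy function is $H_2$, total variation distance is $d_{\rm TV}$, and $\log$ has base 2. Throughout, $p\in(0,1)$ is fixed and
$$L=\log_{1/p}n .$$

**Index Coding.** The database $B=(b_1,\dots,b_m)$ consists of independent uniform messages of $F\ge1$ bits, and $B_{\mathcal A}=(b_x)_{x\in\mathcal A}$. Client $i\in[n]$ has a request $q_i$ and a side information set $\mathcal S_i$. As in [2], the pairs $Z_i=(q_i,\mathcal S_i)$ are random and independent. We take $q_i$ uniform on $[m]$, and place each $x\ne q_i$ in $\mathcal S_i$ independently with probability $p$. The instance $Z=(Z_i)_{i\in[n]}$ is independent of $B$. We write $Z_{-i}=(Z_j)_{j\ne i}$ and $Q_{-i}=(q_j)_{j\ne i}$.

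**Problem Formulation.** The server knows $Z$. It also has a discrete random variable $W$, independent of $(Z,B)$, which comprises its coins and any keys. A *scheme* operates as follows.

- From $(Z,W)$, the server selects an encoder $\Gamma$, which is an arbitrary map from databases to strings of $T_\Gamma F$ bits. It broadcasts $Y=\Gamma(B)$.
- Client $i$ obtains a *view* $V_i$, which is a function of $(Y,Z,W)$ specified by the scheme.
- The knowledge of client $i$ is then $X_i=(V_i,Z_i,B_{\mathcal S_i})$, and $b_{q_i}$ must be a function of $X_i$.

The cost of the scheme is the expected number of transmissions, $T=\mathbb E[T_\Gamma]$. We seek the smallest $T$ for which $X_i$ says little about the other clients.

Two kinds of views are of special interest. In a *conventional* scheme, $V_i=(\Gamma,Y)$. In a *$k$-limited-access* scheme, $\Gamma$ is a binary matrix and $V_i$ consists of at most $k$ rows and their payloads.

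In [3], only the other rows are withheld. Our limited-access construction also withholds the other payloads, since a client who knows the public library could recover a row from its payload. We treat this access control as ideal; it can be realized by encrypting each transmission under its own key. The lower bounds in Theorems III.1 and III.3 hold for every choice of views.

**Transmission Overhead.** Headers and keys do not depend on the messages, and we do not charge for them. This only strengthens the lower bounds. The headers in our constructions occupy $O(nm)$ bits, which is negligible for long messages.

## III. Main Results

We measure privacy directly on the quantities to be protected.

**Definition III.1.** The leakage about *all requests*, about *one request*, and *in total* is, respectively,
$$\ell_Q=\max_i I(Q_{-i};X_i),\qquad \ell_1=\max_{i\ne j}I(q_j;X_i),\qquad \ell_Z=\max_i I(Z_{-i};X_i).$$

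For a conventional scheme, $I(q_j;X_i)=\log m-H(q_j\mid\Gamma,Z_i)$. This is the averaged form of the request privacy metric of [2].

In the next two theorems $n\to\infty$, while $m$ and $F$ may depend on $n$ arbitrarily, subject to the stated conditions.

**Theorem III.1 (limited access).**

(a) *If $m\ge n^3$, there is a $1$-limited-access scheme with $\ell_Q=0$ and $T\le(1+o(1))\,n/L$. The requests stay perfectly hidden even from a client who knows the whole database.*

(b) *If $m\ge3^n$, every scheme with $\ell_Q=o(\log n)$ has $T\ge(1-o(1))\,n/L$.*

**Theorem III.2 (public coding matrix).**

(a) *If $m\ge n^3$, there is a conventional scheme with a binary coding matrix, $\ell_1=o(1)$ and $T\le(1+o(1))\,n/L$.*

(b) *If $m\ge3^n$, every scheme with $\max_jI(q_j;\Gamma)=o(\log n)$ has $T\ge(1-o(1))\,n/L$. In particular, this holds for every conventional scheme with $\ell_1=o(\log n)$.*

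Decoys reveal which messages other clients hold. The third theorem shows that such a disclosure is unavoidable.

**Theorem III.3 (hiding side information too).** *Fix $n\ge2$. Every sequence of schemes with $m\to\infty$, $\ell_Q\to0$ and $\ell_Z=o(m)$ satisfies $\liminf T\ge n$.*

This bound is tight: giving each client access only to its own uncoded message achieves $T=n$ and $\ell_Z=0$.

We close this section with two comparisons to broadcasting without privacy.

**• Independent side information.** Covering the clients by cliques uses $(1+o(1))\,n/L$ transmissions when privacy is ignored [7], [8]. Thus the requests can be hidden at no first-order cost relative to that scheme. To our knowledge, it is open whether general codes beat clique covering on random instances. For $m\ge3^n$, our lower bounds show that any code that does so by a constant factor must leak requests.

**• Favorable side information.** The proof of Theorem III.2(b) makes no assumption about who holds the *requested* messages. It therefore still applies if every client also holds all the messages requested by others, apart from its own. One transmission then suffices without privacy. For $m\ge 3^n$, keeping the requests hidden from an observer of the encoder raises this to at least $(1-o(1))\,n/L$.

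## IV. Constructions of Private Schemes

This section proves Theorems III.1(a) and III.2(a). Fix $\varepsilon\in(0,1/2)$ and let $g=\lfloor(1-\varepsilon)L\rfloor$, so that $p^g\ge n^{\varepsilon-1}$. Both schemes will satisfy
$$T\le n/g+O(n/L^3).\tag{1}$$
The theorems follow by letting $\varepsilon$ tend to zero slowly.

Two clients request the same message with probability at most $n^2/m\le1/n$. Given distinct requests, the indicators of the events $q_j\in\mathcal S_i$, $i\neq j$, are independent with mean $p$. A *clique* is a set of $g$ clients, each of which holds the requests of the other $g-1$.

**Lemma IV.1.** *Given distinct requests, the following hold with probability $1-o(1/n)$.*

1. *Every set of $\lceil n/L^3\rceil$ clients contains a clique.*
2. *For every set $\mathcal K$ of $g$ clients, at least $n^\varepsilon/4$ requests of other clients are held by all members of $\mathcal K$.*
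3. *For every such $\mathcal K$, all but at most $n/g$ of the other clients hold between $pg-g^{2/3}$ and $pg+g^{2/3}$ of the requests of $\mathcal K$.*

*Proof.* Property 1 is the key step in Bollobás's theorem [8], and we recall the short argument. Let $s=\lceil n/L^3\rceil$. By Janson's inequality [9, Ch. 2], a given set of $s$ clients has no clique with probability at most $e^{-1/(2\kappa)}$, where
$$\kappa=\sum_{j=2}^g\frac{\binom gj\binom{s-g}{g-j}}{\binom sg}\,p^{-j(j-1)}\le\sum_{j=2}^g\left(\frac{g^2p^{-j}}{s}\right)^j .$$
The base of the $j$-th power is $n^{-1+o(1)}$ for $j\le4/\varepsilon$, and at most $n^{-\varepsilon/2}$ for all $j\le g$. Hence $\kappa\le n^{-2+o(1)}$, and a union bound over $2^n$ sets applies.

For the other two properties, there are $e^{O(\log^2n)}$ sets $\mathcal K$. The count in Property 2 is binomial with mean at least $n^\varepsilon/2$, so it is too small with probability at most $e^{-n^\varepsilon/16}$. In Property 3, the other clients are exceptional independently, each with probability at most $2e^{-2g^{1/3}}=o(1/g)$. So there are more than $n/g$ exceptions with probability $e^{-\Omega(n/g)}$. ∎

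When the requests are distinct, both schemes begin by choosing a maximal family of disjoint cliques uniformly at random. This choice treats the clients symmetrically and ignores the unrequested messages. By Property 1, each client is left uncovered with probability $O(L^{-3})$.

### Case I: limited access

Let $\theta=n^{\varepsilon/2-1}$. Let $\nu_i$ be the law of a random subset of $\mathcal S_i$ that contains each element independently with probability $\theta$. We will give client $i$ one row, whose support is $q_i$ together with a set having law exactly $\nu_i$, whatever the other requests are.

**Step 1: tentative rows.** Suppose that the requests are distinct and Property 2 holds. For each clique $\mathcal K$ of the family, independently draw $N_{\mathcal K}\sim\mathrm{Bin}(\lfloor np\rfloor,\theta)$. If $g-1\le N_{\mathcal K}\le n^\varepsilon/4$, transmit the sum of the messages in a set $\mathcal R_{\mathcal K}$ that consists of:

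- the $g$ requests of $\mathcal K$;
- $N_{\mathcal K}-g+1$ further requests, chosen uniformly among those held by all of $\mathcal K$;
- each unrequested message held by all of $\mathcal K$, independently with probability $\theta p^{1-g}\le1$.

For $i\in\mathcal K$, set $\mathcal D_i=\mathcal R_{\mathcal K}\setminus q_i$, which is a subset of $\mathcal S_i$. For every client that receives no such row, set $\mathcal D_i=\bot$.

**Step 2: the law of a tentative row.** Condition on $Z_i$ and on distinct requests. Let $d_i$ be the number of requests in $\mathcal S_i$. Let $\alpha_i$ be the conditional probability that Property 2 holds and $i$ is covered by a clique $\mathcal K$.

Condition further on this event and on an admissible value $N_{\mathcal K}=c$. Then $\mathcal D_i$ contains exactly $c$ requests. By symmetry among the clients, they form a uniform $c$-subset of the $d_i$ requests in $\mathcal S_i$. Independently, each unrequested message of $\mathcal S_i$ enters $\mathcal D_i$ with probability $p^{g-1}\cdot\theta p^{1-g}=\theta$.

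The law $\nu_i$ has the same description, with $c\sim\mathrm{Bin}(d_i,\theta)$. Coupling the two binomial variables gives
$$d_{\rm TV}\big(\mathrm{law}(\mathcal D_i\mid Z_i,Q_{-i}),\,\nu_i\big)\le 1-\alpha_i+\Pr[N_{\mathcal K}\text{ inadmissible}]+\theta\,\big|d_i-\lfloor np\rfloor\big| .$$
The three terms have expectations $O(L^{-3})$, $e^{-n^{\Omega(1)}}$ and $O(\theta\sqrt n)$. After accounting for repeated requests, the expected distance is $O(L^{-3})$.

**Step 3: exact correction.** For every value of $(Z_i,Q_{-i})$, fix a maximal coupling between the conditional law of $\mathcal D_i$ and $\nu_i$. The server uses it to draw $\mathcal D_i'$ given $\mathcal D_i$. If $\mathcal D'_i\ne\mathcal D_i$, it adds a transmission with support $q_i\cup\mathcal D_i'$. In either case, client $i$ is shown only the row with support $q_i\cup\mathcal D'_i$ and its payload, from which it decodes.

Given $(Z_i,Q_{-i})$, the set $\mathcal D_i'$ has law $\nu_i$, which does not depend on $Q_{-i}$. The view is a function of $(\mathcal D_i',Z_i,B)$, and $B$ is independent of all the server's choices. Hence $I(Q_{-i};V_i,Z_i,B)=0$. By Step 2, the expected number of added transmissions is $O(n/L^3)$. This proves (1) and Theorem III.1(a). ∎

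*Remark.* Suppose that a client also sees the length of the broadcast and the position of its own transmission. The server can pad to $\lceil n/g+n/L^{3/2}\rceil$ slots, or to $2n$ slots on overflow, and shuffle the slots. Overflow has probability $O(L^{-3/2})$ by Markov's inequality. The rate is unchanged to first order, and $\ell_Q\le H_2(O(L^{-3/2}))=o(1)$.

### Case II: public coding matrix

If two requests coincide, the server sends all requests uncoded. This adds at most $1$ to $T$ and at most $(n^2/m)\log m=o(1)$ to our bound on $\ell_1$. We condition on distinct requests from now on.

**Step 1: the matrix.** Partition the clients into *groups*: the chosen cliques, and a singleton for each uncovered client. The matrix has one row per group, in random order, so (1) holds. Each request is placed in the row of its client.

For an unrequested message $x$ and a group $\mathcal K$, let
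$$w_{\mathcal K}(x)=\frac{|\mathcal K|\,p^{-|\mathcal K|}}{n}\;\mathbb 1[\text{all of }\mathcal K\text{ hold }x].$$
Let $\eta=n^{-\varepsilon/4}$. If $\sum_{\mathcal K}w_{\mathcal K}(x)\le1+\eta$, the server places $x$ in at most one row, choosing row $\mathcal K$ with probability $w_{\mathcal K}(x)/(1+\eta)$. Otherwise $x$ is placed in no row. These choices are independent across messages. Each client holds every other message in the row containing its request, so it can decode.

**Step 2: the distribution of decoys.** Fix clients $i\ne j$. The *class* of a message $x\ne q_i$ is its row, if any, together with the bit $\mathbb 1[x\in\mathcal S_i]$. The classes are determined by $(\Gamma,Z_i)$. Let $(\mathcal K,\beta)$ be the class of $q_j$, and put $p_1=p$ and $p_0=1-p$.

Condition on the requests, on who holds them, and on the groups. For an unrequested $x$, the weights of the different groups are independent, each is at most $gn^{-\varepsilon}$, and their sum has mean $1$. Fixing whether $i$ and the members of $\mathcal K$ hold $x$ affects at most two weights. So, by Chebyshev's inequality, the sum exceeds $1+\eta$ with probability $o(1)$ even under this further conditioning. Hence the unrequested messages fall in the class of $q_j$ independently, each with probability
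$$\rho\ge(1-o(1))\,p_\beta|\mathcal K|/n .\tag{2}$$
This includes the case $i\in\mathcal K$, in which necessarily $\beta=1$.

**Step 3: the uncertainty about $q_j$.** Reveal to client $i$ how many requests of other clients lie in each class. The scheme is symmetric in those clients and in the messages. Therefore, given what client $i$ now knows, $q_j$ lies in each class with probability proportional to that number, and is uniform within its class.

Let $M$ be the size of the class of $q_j$, and let $N$ be the number of requests in it. Then
$$H(q_j\mid\Gamma,Z_i)\ge\mathbb E\log\frac{(n-1)M}{N}.$$
Under the conditioning of Step 2, $M\ge1+\mathrm{Bin}(m-n,\rho)$, so $\mathbb E[1/M]\le1/((m-n)\rho)$. Jensen's inequality and (2) now give
$$\log m-H(q_j\mid\Gamma,Z_i)\le\mathbb E\log\frac{N}{p_\beta|\mathcal K|}+o(1).$$
The ratio on the right never exceeds $1/\min(p,1-p)$. By symmetry, we may take $i$ uniform among the clients other than $j$. With probability $1-o(1)$, the group $\mathcal K$ is then a clique, and $i$ lies outside it and is not exceptional in Property 3. On this event the ratio is $1+o(1)$. Thus $\ell_1=o(1)$, which proves Theorem III.2(a). ∎

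## V. Related Work

The closest work is [2], which introduced request and side information privacy for random index coding instances. It evaluated a scheme for one served client and one eavesdropper, and observed that the two kinds of privacy compete. Theorem III.2 treats $n$ served clients. Theorem III.3 shows that the competition persists for every scheme with a coding gain, even under limited access. The papers [3], [4] introduced limited access and transform a given matrix. We use their access restriction, but design the matrix itself.

Hiding a request inside sums of many messages appears in [2], and in private information retrieval with side information [10], where the adversary is the server. The disjoint rows of Case II follow the partition schemes of those papers. Secure and private index coding [11], [12] protect the contents of messages. Coded caching with private demands [13] protects requests, but there the designer also chooses what the clients store.

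Without privacy, the optimal length of an index code for a random instance was asked about by Lubetzky and Stav [5]. For scalar linear codes over small fields, Golovnev, Regev and Weinstein [7] proved that it is $\Theta(n/\log n)$, improving on [6]. Their proof counts low-rank matrices. Our lower bounds instead use submodularity of entropy, in the tradition of [14], and draw their strength from the unrequested messages. In Lemma A.1, the integration step is modeled on the area theorem for erasure channels [15], and the minimization resembles the principal partition of a submodular function [16].

## VI. Conclusion

For uniform requests, independent side information and $m\ge3^n$ messages, the largest coding gain that hides the requests from each individual client is $(1+o(1))\log_{1/p}n$. Access to one transmission suffices to attain it with perfect request privacy. As the library grows, no gain survives if the side information must be hidden too.

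Our lower bounds need a library large enough to sample all $2^n$ patterns of ownership, and we do not know whether they hold when $m$ is polynomial in $n$. Colluding clients and computationally efficient constructions also remain to be studied.

## Appendix

### A. Preliminaries

Fix a realization of $(Z,W)$, and hence the encoder. For $\mathcal A\subseteq[m]$, define
$$h(\mathcal A)=\tfrac1F\,I(B_{\mathcal A};Y\mid B_{[m]\setminus\mathcal A}).$$
Since $Fh(\mathcal A)=F|\mathcal A|-H(B\mid Y)+H(B_{[m]\setminus\mathcal A}\mid Y)$, the function $h$ is submodular. Write $h(\mathcal A\mid\mathcal B)=h(\mathcal A\cup\mathcal B)-h(\mathcal B)$. By the chain rule,
$$h(\mathcal A\mid\mathcal B)=\tfrac1F\,I(B_{\mathcal A\setminus\mathcal B};Y\mid B_{[m]\setminus(\mathcal A\cup\mathcal B)})\ge0 .$$
Thus $h$ is a *polymatroid*: it is monotone and submodular, with $h(\emptyset)=0$. In particular, $h(\mathcal A\mid\mathcal B)$ is nondecreasing and subadditive in $\mathcal A$, and nonincreasing in $\mathcal B$.

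Let $\mathcal U_i=[m]\setminus(\mathcal S_i\cup q_i)$ be the set of messages that client $i$ neither holds nor wants. Then
$$h(x)\le1,\qquad h([m])\le T_\Gamma,\qquad h(q_i\mid\mathcal U_i)=1,\tag{3}$$
where the last equality expresses decodability.

We also use three standard facts.

**(F1) Sampling.** Let $\xi_1,\dots,\xi_N$ be independent. Let $\mathcal R$ be a random set, independent of $(X,\xi)$, that contains each index with probability $\alpha$. Then
$$I(X;\xi_{\mathcal R}\mid\mathcal R)\le\alpha\, I(X;\xi).$$
Indeed, $H(\xi_{\mathcal R}\mid\mathcal R)=\alpha H(\xi)$, while $H(\xi_{\mathcal R}\mid X,\mathcal R)\ge\alpha H(\xi\mid X)$ by Shearer's inequality [17].

**(F2) Continuity.** Suppose that $\xi$ takes at most $2^{rF}$ values. If two laws of $(\xi,\zeta)$ are at total variation distance $\delta$, then their values of $H(\xi\mid\zeta)/F$ differ by at most $r\delta+H_2(\delta)$. To see this, write both laws as mixtures with a common component of weight $1-\delta$, and condition on the component.

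**(F3) Data processing.** Let $\Xi$ be an auxiliary variable such that $(\Xi,Z,W)$ is independent of $B$. Let $\mathcal A,\mathcal B$ be disjoint sets determined by $(Z_i,\Xi)$. Then
$$I(B_{\mathcal A};V_i\mid B_{[m]\setminus(\mathcal A\cup\mathcal B)},Z_i,\Xi)\le F\;\mathbb E\,h(\mathcal A\mid\mathcal B).$$
This follows on replacing $V_i$ by $(Y,Z,W)$.

### B. A short code depends little on random messages

The proofs of Theorems III.1(b) and III.2(b) have the same plan. If $T$ is too small, a typical client can still decode after losing a random sample of its side information. Privacy means that the requests look like such a sample, and this leads to a contradiction.

For a set $\mathcal K$ of clients, let $\mathcal U_{\mathcal K}=\bigcap_{i\in\mathcal K}\mathcal U_i$, with $\mathcal U_\emptyset=[m]$. For $t\ge0$, let $\mathcal K_t$ contain each client independently with probability $1-e^{-t}$.

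**Lemma A.1.** *Let $h$ be a polymatroid on $[m]$, let $\mathcal U_1,\dots,\mathcal U_n$ be any subsets of $[m]$, and let $\lambda>0$. There are numbers $u_i\ge0$ with $\sum_iu_i\le h([m])$, and sets $\mathcal C_i\subseteq[m]$, such that*
$$h(\mathcal C_i\mid\mathcal U_i)\le\lambda u_i,\qquad \mathbb E\,h(\mathcal U_{\mathcal K_t}\mid\mathcal U_i\cup\mathcal C_i)\le\lambda u_i\,e^{1-\lambda t}\quad\text{for all }t\ge1/\lambda .$$

*Proof.* Define
$$u_i(\mathcal C)=\int_0^\infty\mathbb E\,h(\mathcal U_{\mathcal K_t}\mid\mathcal U_i\cup\mathcal C)\,dt,\qquad u_i=u_i(\emptyset).$$
The integral converges, because the term inside the expectation vanishes when $i\in\mathcal K_t$.

View $\mathcal K_t$ as a process in which each client joins at rate one. Then
$$-\frac{d}{dt}\,\mathbb E\,h(\mathcal U_{\mathcal K_t})=\sum_i\mathbb E\big[h(\mathcal U_{\mathcal K_t})-h(\mathcal U_{\mathcal K_t}\cap\mathcal U_i)\big]\ge\sum_i\mathbb E\,h(\mathcal U_{\mathcal K_t}\mid\mathcal U_i),$$
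by submodularity. Integrating over $t$ gives $\sum_iu_i\le h([m])$.

Choose $\mathcal C_i$ to minimize $h(\mathcal C\mid\mathcal U_i)+\lambda u_i(\mathcal C)$ over all $\mathcal C\subseteq[m]$. Comparison with $\mathcal C=\emptyset$ gives $h(\mathcal C_i\mid\mathcal U_i)\le\lambda u_i$.

Now put $\mathcal B=\mathcal U_i\cup\mathcal C_i$. For any set $\mathcal A$, comparison with $\mathcal C_i\cup\mathcal A$, followed by submodularity, gives
$$
\begin{aligned}
h(\mathcal A\mid\mathcal B)&\ge\lambda\int_0^\infty\mathbb E\big[h(\mathcal U_{\mathcal K_t}\mid\mathcal B)-h(\mathcal U_{\mathcal K_t}\mid\mathcal B\cup\mathcal A)\big]\,dt\\
&\ge\lambda\int_0^\infty\mathbb E\,h(\mathcal U_{\mathcal K_t}\cap\mathcal A\mid\mathcal B)\,dt .
\end{aligned}
\tag{4}
$$
Let $f(s)=\mathbb E\,h(\mathcal U_{\mathcal K_s}\mid\mathcal B)$ and $\Phi(s)=\int_s^\infty f(t)\,dt$. Apply (4) with $\mathcal A=\mathcal U_{\mathcal K_s'}$, where $\mathcal K'_s$ is an independent copy of $\mathcal K_s$, and take expectations. The union $\mathcal K_t\cup\mathcal K_s'$ has the law of $\mathcal K_{t+s}$, so we obtain
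$$-\Phi'(s)=f(s)\ge\lambda\Phi(s).$$
Hence $\Phi(s)\le e^{-\lambda s}u_i(\mathcal C_i)\le e^{-\lambda s}u_i$. Since $f$ is nonincreasing, $f(t)\le\lambda\Phi(t-1/\lambda)\le\lambda u_ie^{1-\lambda t}$. ∎

From here on, expectations are also taken over $(Z,W)$. A tuple of messages is identified with its set of entries where needed.

**Lemma A.2.** *Let $m\ge3^n$ and $1\le r\le n^2$. Let $\tilde J$ be uniform on $[m]^r$ and independent of everything else. For every scheme,*
$$\frac1n\sum_i\mathbb E\,h(\tilde J\mid\mathcal U_i)\le(1+o(1))\,\frac Tn\,\log_{1/p}(r\log n)+o(1).$$

*Proof.* Let $t=\ln(1/p)$, and let $\pi$ be the law of $\mathcal K_t$. The *type* of a message $x$ is $\tau(x)=\{i:x\in\mathcal U_i\}$. Let $\hat\pi$ be the empirical distribution of the $m$ types.

Given the requests, the types of the unrequested messages are independent with law $\pi$. For $m$ independent samples on $2^n$ points, the expected total variation error of the empirical distribution is at most $\sqrt{2^n/m}$, by Cauchy–Schwarz. The requested messages change it by at most $n/m$. Hence
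$$\mathbb E\,d_{\rm TV}(\hat\pi,\pi)\le\sqrt{2^n/m}+n/m=o(n^{-2}).\tag{5}$$

Fix $(Z,W)$ and apply Lemma A.1 with $\lambda=\log_{1/p}(r\log n)$. For large $n$ we have $t\ge1/\lambda$. Define
$$\psi_i(\mathcal K)=\min\{1,\;h(\mathcal U_{\mathcal K}\mid\mathcal U_i\cup\mathcal C_i)\}.$$
Every message $x$ belongs to $\mathcal U_{\tau(x)}$, so $h(x\mid\mathcal U_i\cup\mathcal C_i)\le\psi_i(\tau(x))$. By subadditivity,
$$
\begin{aligned}
\mathbb E_{\tilde J}\,h(\tilde J\mid\mathcal U_i)&\le h(\mathcal C_i\mid\mathcal U_i)+r\,\mathbb E_{\hat\pi}\psi_i\\
&\le\lambda u_i\,(1+e\,r\,p^\lambda)+r\,d_{\rm TV}(\hat\pi,\pi).
\end{aligned}
$$
Here $rp^\lambda=1/\log n$. Average over $i$ and over $(Z,W)$, using $\sum_iu_i\le T_\Gamma$ and (5). ∎

### C. Proof of Theorem III.2(b)

We may assume $T\le n$. Fix $\gamma\in(0,1)$, and take $\tilde J$ as in Lemma A.2 with $r=\lceil n^{1+\gamma}\rceil$. By (3),
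$$1=h(q_j\mid\mathcal U_j)\le h(\tilde J\mid\mathcal U_j)+h(q_j\mid\tilde J).\tag{6}$$

The quantity $\phi(\Gamma,x)=\mathbb E_{\tilde J}\,h(x\mid\tilde J)$ lies in $[0,1]$ and depends only on $\Gamma$ and $x$. Let $\alpha=\mathbb E\,\phi(\Gamma,q_j)$. Let $\alpha_0$ be the mean of $\phi(\Gamma,x)$ when $x$ is uniform and independent of $\Gamma$.

Along a sequence of independent uniform draws, the expected increments of $h$ are nonincreasing and sum to at most $T$. Hence $\alpha_0\le T/r\le n^{-\gamma}$.

Map $(\Gamma,x)$ to a random bit with mean $\phi(\Gamma,x)$. Data processing for relative entropy gives
$$I(q_j;\Gamma)\ge D\big(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(\alpha_0)\big)\ge\alpha\gamma\log n-1 .$$
So $\alpha=o(1)$. Taking expectations in (6), averaging over $j$, and applying Lemma A.2, we get
$$1-o(1)\le(1+\gamma+o(1))\,TL/n .$$
Since $\gamma$ is arbitrary, the claim follows. ∎

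### D. Proof of Theorem III.1(b)

We may assume $T\le n/L$. Let $r=\big\lceil n/\sqrt{L(\ell_Q+1)}\,\big\rceil$. For large $n$ we have $r<n$, and
$$T/r\to0,\qquad r\ell_Q/n\to0.$$
For a random tuple $J\in[m]^r$, define
$$\Delta_i(J)=\tfrac1F\,H(b_{q_i}\mid V_i,Z_i,J,B_{\mathcal S_i\setminus J}).$$
This is the uncertainty of client $i$ about its own message after it loses the messages in $J$. Since $b_{q_i}$ is a function of $X_i$, the value $\Delta_i(J)$ depends only on the joint law of $(X_i,J)$.

**Losing random messages.** Take $\tilde J$ as in Lemma A.2. Put $\mathcal A=\mathcal S_i\cap\tilde J$ and $E=(Z_i,\tilde J,B_{\mathcal S_i\setminus\tilde J})$. Then
$$F\Delta_i(\tilde J)=I(b_{q_i};B_{\mathcal A}\mid V_i,E)\le I(B_{\mathcal A};V_i,b_{q_i}\mid E)=I(B_{\mathcal A};V_i\mid b_{q_i},E).$$
The first equality uses decodability, and the last uses independence of the messages. By (F3), $\Delta_i(\tilde J)\le\mathbb E\,h(\tilde J\mid\mathcal U_i)$. Lemma A.2 therefore yields
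$$\frac1n\sum_i\Delta_i(\tilde J)\le(1+o(1))\,TL/n+o(1).\tag{7}$$

**Losing requested messages.** Let $P$ be an independent, uniformly random tuple of $r$ distinct clients other than $i$, and let $J_i=(q_j)_{j\in P}$. In the definition of $\Delta_i(J_i)$, condition additionally on $(Y,Z,W,P)$ and on all messages outside $J_i\cup q_i$. This gives
$$\Delta_i(J_i)\ge1-\mathbb E\,h(q_i\mid J_i\setminus q_i)\ge1-\mathbb E\,h(q_i\mid J_i)-r/m,$$
because $\Pr[q_i\in J_i]\le r/m$.

For every set $\mathcal K$ of $r+1$ clients, the chain rule and submodularity give
$$\sum_{i\in\mathcal K}h\big(q_i\mid\{q_j:j\in\mathcal K\setminus i\}\big)\le h([m]).$$
Averaging over $\mathcal K$, we obtain
$$\frac1n\sum_i\Delta_i(J_i)\ge1-\frac T{r+1}-\frac rm=1-o(1).\tag{8}$$

**Comparing the two losses.** The tuple $J_i$ is uniform on $[m]^r$. So the relative entropy of the law of $(X_i,J_i)$ from that of $(X_i,\tilde J)$ equals $I(X_i;J_i)$. By (F1),
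$$I(X_i;J_i)\le I(X_i;J_i\mid P)\le\frac{r}{n-1}\,\ell_Q=o(1).$$
Pinsker's inequality and (F2) now give $\Delta_i(J_i)-\Delta_i(\tilde J)=o(1)$, uniformly in $i$ and $F$. Together with (7) and (8), this proves $TL/n\ge1-o(1)$. ∎

### E. Proof of Theorem III.3

Fix an integer $r$. In this proof, $o(1)$ refers to $m\to\infty$ with $n,p,r$ fixed.

Draw messages $x_1,\dots,x_r$ uniformly and independently of everything else. Let $\mathcal J_i$ consist of those drawn messages that are held by client $i$ and by nobody else. Let $\mathcal Q_i=\mathcal S_i\cap\{q_j:j<i\}$.

Expand $h$ by the chain rule along $\mathcal J_1,\dots,\mathcal J_n,q_1,\dots,q_n$. With probability $1-o(1)$, the drawn messages and the requests are all distinct. In that case $\mathcal U_i$ contains $\mathcal J_j$ for every $j\ne i$, and it contains every request of another client that lies outside $\mathcal S_i$. All the terms involved are at most $r$, so
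$$T\ge\sum_i\mathbb E\big[h(\mathcal J_i\mid\mathcal U_i)+h(q_i\mid\mathcal U_i\cup\mathcal J_i\cup\mathcal Q_i)\big]-o(1).\tag{9}$$

Fix $i$. Let $\xi_s$ indicate that no client other than $i$ holds $x_s$, and let
$$\Xi=(Q_{-i},x_1,\dots,x_r,\xi_1,\dots,\xi_r).$$
The sets $\mathcal J_i$ and $\mathcal Q_i$ are determined by $(Z_i,\Xi)$. By (F3), the $i$-th summand in (9) is at least $a_1+a_2$, where
$$
\begin{aligned}
a_1&=\tfrac1F\,I(B_{\mathcal J_i};V_i\mid B_{\mathcal S_i\setminus\mathcal J_i},b_{q_i},Z_i,\Xi),\\
a_2&=\tfrac1F\,I(b_{q_i};V_i\mid B_{\mathcal S_i\setminus(\mathcal J_i\cup\mathcal Q_i)},Z_i,\Xi).
\end{aligned}
$$
Both quantities depend only on the law of $(X_i,\Xi)$.

**Using privacy.** Given $Q_{-i}$, the vectors $(\mathbb 1[x\in\mathcal S_j])_{j\ne i}$ are independent across $x\in[m]$. Hence (F1), applied conditionally on $Q_{-i}$, gives
$$I(X_i;\Xi)\le\ell_Q+\frac rm\,\ell_Z=o(1).$$
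Let $\tilde\Xi$ be independent of $X_i$ and have independent entries: uniform requests, uniform messages $x_s$, and bits $\xi_s$ with mean $\alpha=(1-p)^{n-1}$. The laws of $\Xi$ and $\tilde\Xi$ agree except when two of the message indices coincide. So the law of $(X_i,\Xi)$ is within $o(1)$ of that of $(X_i,\tilde\Xi)$ in total variation. By (F2), $a_1$ and $a_2$ are within $o(1)$ of their values $\tilde a_1$ and $\tilde a_2$ under the latter law.

**Evaluating the independent case.** For each value $z$ of $Z_i$ and each $\mathcal A\subseteq\mathcal S_i\cup q_i$, let
$$\sigma(\mathcal A)=\tfrac1F\,I(B_{\mathcal A};V_i\mid B_{(\mathcal S_i\cup q_i)\setminus\mathcal A},Z_i=z).$$
As in Appendix A, $\sigma$ is a polymatroid, and $\sigma(q_i)=1$ by decodability. Since $\tilde\Xi$ is independent of $X_i$, we have $\tilde a_1=\mathbb E\,\sigma(\mathcal J_i)$ and $\tilde a_2=\mathbb E\,\sigma(q_i\mid\mathcal J_i\cup\mathcal Q_i)$. Therefore
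$$\tilde a_1+\tilde a_2=\mathbb E\big[\sigma(q_i\cup\mathcal J_i\cup\mathcal Q_i)-\sigma(\mathcal Q_i\mid\mathcal J_i)\big]\ge1-\mathbb E\,\sigma(\mathcal Q_i\mid\mathcal J_i).$$

Given $Z_i$, the set $\mathcal J_i$ is the union of $r$ independent, identically distributed draws. One further draw would therefore increase $\sigma$ by at most $\tilde a_1/r$ in expectation. That expected increase equals $\alpha\,\mathbb E\,\sigma(\{x\}\cap\mathcal S_i\mid\mathcal J_i)$ for a uniform message $x$. The set $\mathcal Q_i$ is a union of fewer than $n$ sets of this form, so
$$\mathbb E\,\sigma(\mathcal Q_i\mid\mathcal J_i)\le\frac{n\,\tilde a_1}{\alpha r}.$$
It follows that $\tilde a_1+\tilde a_2\ge(1+n/(\alpha r))^{-1}$. By (9),
$$\liminf T\ge\frac{n}{1+n/(\alpha r)} .$$
Letting $r\to\infty$ completes the proof. ∎
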